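# HARMONIC MEANS OF SUCCESSIVE APPROXIMATIONS: CONVERGENCE FOR ONE-SIDED LIPSCHITZ EQUATIONS AND FAILURE OF FIXED CONVEX AVERAGING UNDER UNIQUENESS ALONE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Picard's successive approximations may diverge for a continuous differential equation with a unique solution, even if the right-hand side is nonincreasing. We ask whether averaging the iterates removes this defect. For every continuous first order system that is one-sided Lipschitz in the Euclidean norm, we prove that Mann's mean value iteration with harmonic weights converges uniformly, with a rate. No preassigned parameters give the usual Mann or Ishikawa iteration this property. Uniqueness alone is not enough: we construct one uniquely solvable scalar equation on which every convex averaging method with preassigned weights fails, from a starting function that depends on the method. We also show that the harmonic iteration is asymptotically regular for every Lipschitz self-mapping $T$ of a bounded convex set such that each $I-\lambda T$, $0<\lambda<1$, is uniformly locally bi-Lipschitz.

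**KEYWORDS:** Successive approximations, Mann iteration, harmonic means, one-sided Lipschitz condition, pseudocontractive mappings.

**AMS Subject Classification:** 34A45, 34A12, 47J26, 40G05.

## 1. INTRODUCTION

Let $J=[0,a]$, let $b>0$, and let $B\subset\mathbb R^d$ be the closed Euclidean ball with center $\xi$ and radius $ab$. Let $f:J\times B\to\mathbb R^d$ be continuous with $|f|\le b$. By Peano's theorem, the problem

$$x'(t)=f(t,x(t)),\qquad x(0)=\xi, \tag{1.1}$$

has a solution on $J$. Its solutions are the fixed points of the *Picard operator*

$$(Tx)(t)=\xi+\int_0^t f(s,x(s))\,ds,$$

which maps $C(J,B)$ continuously into itself in the supremum norm. The function $f$ is called *one-sided Lipschitz* if, for some $\ell\ge0$,

$$\langle f(t,x)-f(t,y),x-y\rangle\le \ell|x-y|^2\qquad(t\in J,\ x,y\in B), \tag{1.2}$$

and *dissipative* if one can take $\ell=0$. Condition (1.2) makes the solution unique.

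The iterates $T^nx_0$ are known to converge under two-sided uniqueness conditions such as Osgood's and Kamke's. This goes back to Wintner [18] and Coddington and Levinson [4]; see [7] for recent work on evolution equations. They also converge for generic $f$ [17]. Dhage [6] replaced uniqueness conditions by monotonicity, for equations of any order with maxima. For (1.1) his result reads as follows.

**Theorem DH** ([6, Theorem 3.1]). *Let $f:J\times\mathbb R\to\mathbb R$ be bounded, continuous and nondecreasing in its second variable, and let $x_0$ be a lower solution of (1.1). Then $T^nx_0$ converges monotonically to a solution.*

In 1927, Müller [14] showed that uniqueness does not imply convergence. In the version given in [5, Chapter 2], $\xi=0$, $f(0,x)=0$ and

$$f(t,x)=2t-4t\min\{x^+/t^2,1\}\qquad(t>0).$$

This $f$ is dissipative, but the iterates of $x_0=0$ alternate between $t^2$ and $-t^2$.

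In fixed point theory, oscillation is usually treated by averaging. Let $M=(m_{nj})_{n,j\ge0}$ be a strictly lower triangular matrix with nonnegative entries and row sums at most $1$. The *averaging method* $M$ is the iteration

$$x_n=\rho_nx_0+\sum_{j<n}m_{nj}Tx_j,\qquad \rho_n=1-\sum_{j<n}m_{nj}. \tag{1.3}$$

This is essentially Mann's original mean value method [13]. It includes the Ishikawa iteration [11],

$$y_n=(1-\beta_n)x_n+\beta_nTx_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nTy_n, \tag{1.4}$$

with $\alpha_n,\beta_n\in[0,1]$, once its points are listed as $x_0,y_0,x_1,y_1,\dots$. The choice $\beta_n=0$ is the usual Mann iteration. Halpern's iteration anchored at $x_0$ also has the form (1.3).

The usual Mann iteration may diverge for Lipschitz pseudocontractions [2]. For these mappings, Chidume and Zegeye [3] obtained $\|x_n-Tx_n\|\to0$ in arbitrary Banach spaces by an anchored averaging method, and Tufa and Zegeye [16] studied a version for non-self mappings.

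**Remark 1.1.** These results do not apply to (1.1) under (1.2), since the Picard operator need be neither Lipschitz nor pseudocontractive. Theorem DH does not apply either, since $T$ need not preserve order.

Reading [6] together with [16] thus suggests a question. *Is there an averaging method whose iterates converge to the solution of (1.1) whenever that solution is unique? If not, is there one that works under (1.2)?*

We answer both parts. Put $H_0=0$ and $H_n=1+\frac12+\dots+\frac1n$, and consider the *harmonic iteration*

$$x_n=\frac1{H_n}\sum_{k=1}^n\frac{Tx_{n-k}}{k},\qquad n\ge1. \tag{1.5}$$

Theorem 3.1 shows that (1.5) converges for every continuous $f$ satisfying (1.2). Example 4.1 shows that no method (1.4) does so. Theorem 3.3 answers the first part in the negative, already for $d=1$. Theorem 3.5 treats (1.5) for a class of Lipschitz mappings that is larger than the class of Lipschitz pseudocontractions.

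The weights in (1.5) are the harmonic Nörlund means of summability theory [10]. The use of summability methods and memory to stabilize linear or linearized iterations is well established; see [8, 9, 15]. Our proofs also borrow two classical devices, continuation along $I-\lambda T$ and the energy estimate for monotone Hammerstein equations [1]. We are not aware of earlier global convergence results for (1.5) with nonlinear $T$ of the kinds considered here.

## 2. PRELIMINARIES

We need three lemmas. The first is a standard stability estimate.

**Lemma 2.1.** *Assume (1.2). Let $\lambda\in[0,1]$, and let $u,v\in C^1(J,B)$ satisfy $u(0)=v(0)$ and*

$$u'-v'=\lambda\big(f(t,u)-f(t,v)\big)+h(t).$$

*Then $\|u-v\|\le e^{\ell a}\int_0^a|h(t)|\,dt$.*

*Proof.* For $\eta>0$, the function $m=(|u-v|^2+\eta)^{1/2}$ satisfies $m'\le\ell m+|h|$. Apply Gronwall's inequality and let $\eta\to0$. □

The second says that the distant past contributes an almost constant term on a window of indices.

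**Lemma 2.2.** *Let $(y_j)$ be a sequence in a normed space with $\|y_j\|\le b$. Let $1\le K\le W\le N/2$ be integers, and put $p_k=1/(kH_N)$. Then, for $N-W<n\le N$,*

$$\Big\|\frac1{H_n}\sum_{k=1}^n\frac{y_{n-k}}k-\sum_{k=1}^Kp_ky_{n-k}-\sum_{k=K+1}^Np_ky_{N-k}\Big\|\le\frac{3bW}{KH_N}.$$

*Proof.* Since $H_N-H_n\le1$, replacing $1/H_n$ by $1/H_N$ causes an error of at most $b/H_N$. For $n\ge K$ put $R_n=\sum_{k=K+1}^ny_{n-k}/k$. Then

$$R_{n+1}-R_n=\frac{y_{n-K}}{K+1}-\sum_{k=K+1}^n\frac{y_{n-k}}{k(k+1)},$$

which has norm at most $2b/K$. Hence $\|R_N-R_n\|\le2bW/K$, and the assertion follows. □

The third says that harmonic averaging is close to a positive self-adjoint operator, although it uses only the past.

**Lemma 2.3.** *Equip the space of $W$-periodic sequences in $\mathbb R^d$ with the inner product $\langle g,h\rangle_W=\frac1W\sum_{n=1}^W\langle g_n,h_n\rangle$. For $1\le K\le N$ define*

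$$(Pg)_n=\frac1{H_N}\sum_{k=1}^K\frac{g_{n-k}}k.$$

*Then there is a self-adjoint operator $P_0$ with $0\le P_0\le I$ and $\|P-P_0\|\le5/H_N$.*

*Proof.* The discrete Fourier transform diagonalizes $P$. The eigenvalues are $s(\theta)/H_N$, where $s(\theta)=\sum_{k\le K}e^{-ik\theta}/k$ and $|\theta|\le\pi$. Put $m(\theta)=\min\{K,\lfloor1/|\theta|\rfloor\}$, with $m(0)=K$, and write $m=m(\theta)$. Then

$$\Big|\sum_{k\le m}\frac{e^{-ik\theta}-1}{k}\Big|\le m|\theta|\le1.$$

If $m<K$, summation by parts gives

$$\Big|\sum_{m<k\le K}\frac{e^{-ik\theta}}k\Big|\le\frac{\pi}{(m+1)|\theta|}\le\pi .$$

Thus $|s(\theta)-H_{m(\theta)}|\le5$. Let $P_0$ be the Fourier multiplier $H_{m(\theta)}/H_N$. It is even and takes values in $[0,1]$, so $P_0$ is a real operator with the required properties. □

## 3. MAIN RESULTS

### 3.1. Convergence Theorem for One-Sided Lipschitz Equations

Since $J\times B$ is compact, there is a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0+)=0$ and

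$$|f(t,x)-f(t,y)|\le\omega(|x-y|).$$

No further condition is imposed on $\omega$.

**Theorem 3.1.** *Let $f:J\times B\to\mathbb R^d$ be continuous, bounded by $b$, and satisfy (1.2). Let $x^*$ be the solution of (1.1). For every $x_0\in C(J,B)$, the harmonic iteration (1.5) converges uniformly to $x^*$. Moreover,*

$$\|x_N-x^*\|\le ae^{\ell a}\,\omega\big(cH_N^{-1/6}\big)\qquad(N\ge1),$$

*where $c$ depends only on $a$, $b$ and $\ell$.*

*Proof.* Fix $N$. Write $H=H_N$, $p_k=1/(kH)$ and $w_j(t)=f(t,x_j(t))$. The constants $c_1,c_2,c_3$ below depend only on $a,b,\ell$. For $n\ge1$ we have

$$x_n(0)=\xi,\qquad x_n'=\frac1{H_n}\sum_{k=1}^n\frac{w_{n-k}}k. \tag{3.1}$$

*Step 1: a chain of equations joining $x_N$ to $x^*$.* For $0\le K\le N$, let $z_K$ solve

$$z'=\frac{H_K}{H}f(t,z)+\sum_{k=K+1}^Np_kw_{N-k}(t),\qquad z(0)=\xi .$$

The right-hand side is continuous and bounded by $b$, so a solution $z_K:J\to B$ exists. It is unique by Lemma 2.1. Note that $z_0=x_N$ and $z_N=x^*$. Furthermore,

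$$z_{k-1}'-z_k'=\frac{H_{k-1}}H\big(f(t,z_{k-1})-f(t,z_k)\big)+p_k\big(w_{N-k}-f(t,z_k)\big).$$

Lemma 2.1 gives

$$\|z_{k-1}-z_k\|\le e^{\ell a}p_k\int_0^a|f(t,x_{N-k})-f(t,z_k)|\,dt. \tag{3.2}$$

In particular,

$$\|z_K-z_k\|\le2abe^{\ell a}\,\frac{|H_K-H_k|}{H}. \tag{3.3}$$

Sum (3.2) over $k$. Since $\sum_{k\le N}p_k=1$ and $\omega$ is concave, we obtain

$$\|x_N-x^*\|\le e^{\ell a}\int_0^a\omega(D(t))\,dt,\qquad D(t):=\sum_{k=1}^Np_k|x_{N-k}(t)-z_k(t)|. \tag{3.4}$$

It remains to prove that $D(t)\le cH^{-1/6}$.

*Step 2: an energy estimate on a window.* Put $q=H^{2/3}$. Let $W$ be an integer with $q\le W\le N/2$, and let $K=\lceil W/q\rceil$. Then $K\le W$ and $W/q\le K\le 2W/q$, so

$$\varepsilon:=\frac W{KH}+\sqrt{\frac KW}\le3H^{-1/3}.$$

Set $e_n=x_n-z_K$ and $g_n=w_n-f(t,z_K)$. Then $|g_n|\le2b$, and (1.2) gives $\langle e_n,g_n\rangle\le\ell|e_n|^2$. By (3.1) and Lemma 2.2,

$$\Big|e_n'-\sum_{k=1}^Kp_kg_{n-k}\Big|\le\frac{3bW}{KH}\qquad(N-W<n\le N). \tag{3.5}$$

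Let $e(t)$ and $g(t)$ be the $W$-periodic sequences that agree with $(e_n(t))$ and $(g_n(t))$ on this window. Periodization changes the sum in (3.5) only for the first $K$ indices of the window, and there by at most $4b$. Lemma 2.3 therefore yields

$$\|e'-P_0g\|_W\le\frac{3bW}{KH}+4b\sqrt{\frac KW}+\frac{10b}H\le13b\varepsilon .$$

Put $v(t)=\int_0^tg(s)\,ds$ and $E=\langle P_0v,v\rangle_W$. Since $e(0)=0$, we have $\|e-P_0v\|_W\le13ab\varepsilon$. Since $0\le P_0\le I$, we also have $\|P_0v\|_W^2\le E$. Hence

$$\|e\|_W^2\le2E+2(13ab\varepsilon)^2.$$

As $P_0$ is self-adjoint,

$$E'=2\langle P_0v,g\rangle_W\le2\langle e,g\rangle_W+52ab^2\varepsilon\le2\ell\|e\|_W^2+52ab^2\varepsilon .$$

Now $E(0)=0$ and $\varepsilon\le3$, so Gronwall's inequality gives $\|e(t)\|_W^2\le c_1\varepsilon$. By the Cauchy–Schwarz inequality,

$$\frac1W\sum_{k=0}^{W-1}|x_{N-k}(t)-z_K(t)|\le c_2H^{-1/6}\qquad(t\in J). \tag{3.6}$$

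*Step 3: summation over dyadic windows.* Let $W\ge2$ be a power of two with $q\le W\le N/2$, and let $K$ be as in Step 2. For $W/2\le k<W$ we have $p_k\le2/(WH)$ and $|H_K-H_k|\le\log(2q)$. Thus (3.3) and (3.6) give

$$\sum_{W/2\le k<W}p_k|x_{N-k}(t)-z_k(t)|\le\frac{c_3}{H}\Big(H^{-1/6}+\frac{\log(2q)}H\Big).$$

There are at most $\log_2N\le2H$ such blocks, and they cover all $k$ with $q\le k\le N/4$. The remaining indices have total weight at most $(5+\log q)/H$, and $|x_{N-k}-z_k|\le2ab$ for every $k$. Since $q=H^{2/3}$, it follows that $D(t)\le cH^{-1/6}$. The theorem now follows from (3.4). □

### 3.2. Failure of Averaging under Uniqueness Alone

For an averaging method $M$, put $\pi_r(n)=(M^r\rho)_n$. Since $\rho=\mathbf 1-M\mathbf 1$ and row $n$ of $M^{n+1}$ vanishes, these nonnegative numbers satisfy $\sum_r\pi_r(n)=1$. If $T$ is linear, then

$$x_n=\sum_r\pi_r(n)\,T^rx_0. \tag{3.7}$$

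We call $M$ *forgetful* if $\pi_r(n)\to0$ as $n\to\infty$ for every $r$. For such methods, the next lemma turns instability into failure of convergence. In this subsection $J=[0,1]$ and $\xi=0$.

**Lemma 3.2.** *Let $f:[0,1]\times\mathbb R^d\to\mathbb R^d$ be bounded and continuous, and Lipschitz in $x$ on $[s,1]\times\mathbb R^d$ for each $s>0$. Let $M$ be forgetful, and let $u$ be a $C^1$ function with $u(0)=u'(0)=0$.*

*Suppose that, for each $\varepsilon\in(0,1)$, the iterates (1.3) starting from $\varepsilon u$ satisfy $|x_{R}(1)|\ge9/10$ for some $R=R(\varepsilon)$, where $R(\varepsilon)\to\infty$ as $\varepsilon\to0$. Then there is a $C^1$ starting function $\varphi$, with $\varphi(0)=0$, whose iterates satisfy $|x_n(1)|>1/2$ for infinitely many $n$.*

*Proof.* Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. We construct numbers $s_i>0$, indices $R_1<R_2<\cdots$ and smooth functions $\theta_i:(0,1]\to[0,1]$, constant on $(0,s_i]$, with the following property:

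$(*)$ if $\theta:(0,1]\to[0,1]$ is continuous and equals $\theta_i$ on $[s_i,1]$, then the iterates starting from $\theta u$ satisfy $|x_{R_j}(1)|>1/2$ for $1\le j\le i$.

Start with $s_0=1$ and $\theta_0=0$. Given $s_i$ and $\theta_i$, put

$$\theta_{i+1}(t)=\zeta(t/s_i)\theta_i(t)+\big(1-\zeta(t/s_i)\big)\varepsilon ,$$

with $\varepsilon\in(0,1)$ to be chosen.

Let $D_n(t)$ be the distance at time $t$ between the $n$th iterates starting from $\theta_{i+1}u$ and from $\varepsilon u$. It vanishes on $[0,s_i/2]$. If $L$ is a Lipschitz constant of $f$ on $[s_i/2,1]$, then

$$D_n(t)\le\rho_n\|u\|+L\sum_{j<n}m_{nj}\int_0^tD_j(s)\,ds .$$

By induction, $D_n(t)\le\|u\|\sum_r\pi_r(n)(Lt)^r/r!$. This bound does not depend on $\varepsilon$, and it tends to zero as $n\to\infty$ because $M$ is forgetful.

Choose $\varepsilon$ so small that $R_{i+1}:=R(\varepsilon)$ exceeds the earlier indices and $D_{R_{i+1}}(1)<1/10$. The iterates starting from $\theta_{i+1}u$ then satisfy $|x_{R_{i+1}}(1)|>4/5$. Each iterate depends continuously on the starting function, and $u(0)=0$. Hence $(*)$ holds for $i+1$ if $s_{i+1}\le s_i/2$ is small enough.

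Let $\theta$ be the function equal to $\theta_i$ on $[s_i,1]$ for every $i$. Then $|\theta'(t)|\le\|\zeta'\|/t$. Since $u(t)/t\to0$ and $u'(t)\to0$ as $t\to0$, the function $\varphi=\theta u$ is $C^1$ on $[0,1]$. By $(*)$ it has the required property. □

**Theorem 3.3.** *There is a bounded continuous function $f:[0,1]\times\mathbb R\to\mathbb R$ with the following properties.*

*(i) The only solution of $x'=f(t,x)$, $x(0)=0$, is $x^*=0$.*

*(ii) For every averaging method (1.3) there is $x_0\in C^1[0,1]$, with $x_0(0)=0$, such that $x_n(1)$ does not tend to $0$.*

The equation alternates between amplifying positive values and pushing them down with a thin moving barrier. A solution cannot cross a barrier. Averaged iterates that are still growing cross it with little loss.

*Proof.* *Step 1: construction.* Choose $A\in C^1[\frac14,1]$ with $A=\frac1{16}$ on $[\frac14,\frac12]$, $A'>0$ on $(\frac12,1)$, $A(1)=1$ and $A'(1)=0$. Extend it by $A(t/4)=A(t)/16$ and $A(0)=0$. Then $A\in C^1[0,1]$ and $A'(t)=O(t)$. On

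$$S_k=[4^{-k}/4,\ 4^{-k}/2],\qquad k\ge0,$$

the function $A$ has the constant value $A_k=16^{-k-1}$. Put

$$\gamma=2A'/A,\qquad\kappa_k=2^{-k}A_k^2,\qquad\delta_k=\kappa_k/60,\qquad\psi(y)=(1-|y|)^+ .$$

Let $\beta_k\in C^1(S_k)$ decrease from $2A_k$ to $\kappa_k$, with $\beta_k'=0$ at both endpoints and $\sup|\beta_k'|=O(4^{-k})$. Define $f(0,x)=0$ and, for $t>0$,

$$f(t,x)=\gamma(t)\min\{x^+,A(t)\}+\sum_{k\ge0}\mathbf 1_{S_k}(t)\,\beta_k'(t)\,\psi\Big(\frac{x-\beta_k(t)}{\delta_k}\Big). \tag{3.8}$$

We have $\sup_x|f(t,x)|=O(t)$, and $f$ is bounded and continuous. It is Lipschitz in $x$ on each $[s,1]\times\mathbb R$ with $s>0$, and it vanishes for $x\le0$.

*Step 2: uniqueness.* Let $x$ be a solution with $x(0)=0$. Since $f=0$ for $x\le0$ and $f\le2A'$, we have $0\le x\le2A$.

On $S_k$ the function $\beta_k$ is a solution, and $x\le\beta_k$ at the left endpoint. Hence $x\le\kappa_k$ at the right endpoint. Since $f\le\gamma x^+$, the quotient $x/A^2$ is nonincreasing. Therefore $x(t)\le2^{-k}A(t)^2$ to the right of $S_k$. Letting $k\to\infty$ proves (i).

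*Step 3: methods that are not forgetful.* Suppose that $\limsup_n\pi_r(n)>0$ for some $r$. Let $x_0\in C^1[0,1]$ vanish on $[0,\frac12]$ and satisfy $0<x_0\le1/256$ on $(\frac12,1]$.

By induction, all iterates vanish on $[0,\frac12]$ and satisfy $0\le x_n\le A^2\le A$. On these functions $T$ agrees with the positive linear operator $(Vy)(t)=\int_{1/2}^t\gamma y$, $t\ge\frac12$. By (3.7),

$$x_n(1)\ge\pi_r(n)\,(V^rx_0)(1),$$

and $(V^rx_0)(1)>0$. This proves (ii) in this case.

*Step 4: forgetful methods.* Let $M$ be forgetful. We verify the hypothesis of Lemma 3.2 with $u=A$. Fix $\varepsilon\in(0,1)$ and define

$$c_n=\varepsilon\rho_n+2\sum_{j<n}m_{nj}c_j=\varepsilon\sum_r2^r\pi_r(n). \tag{3.9}$$

Then $c_n\to\infty$. Let $R$ be the first index with $c_R\ge1$. Clearly $R\to\infty$ as $\varepsilon\to0$. We must show that the iterates starting from $\varepsilon A$ satisfy $x_R(1)\ge9/10$.

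Let $f_K$ be obtained from (3.8) by deleting the terms with $k\ge K$. Then $f_K\to f$ uniformly, so each iterate for $f_K$ converges to the corresponding iterate for $f$. It therefore suffices to prove the bound for $f_K$, $K\ge1$. From now on $T$ and $x_n$ refer to $f_K$. Put

$$y_n=c_nA-x_n\quad(n\le R),\qquad z_n=2c_nA-Tx_n\quad(n<R),\qquad Z=\max_{n<R}z_n .$$

By (1.3) and (3.9), $y_n=\sum_jm_{nj}z_j$.

If $n<R$ and $y_n\ge0$, then $x_n^+\le c_nA\le A$. Consequently,

$$0\le z_n'=\gamma(c_nA-x_n^+)\le\gamma y_n\quad\text{outside }S_0,\dots,S_{K-1}, \tag{3.10}$$

while on $S_k$, $k<K$,

$$z_n'=|\beta_k'|\psi_n,\qquad\text{where }\psi_n:=\psi\big((x_n-\beta_k)/\delta_k\big). \tag{3.11}$$

Induction on $n$ now shows that all $y_n$ and $z_n$ are nonnegative and vanish on $[0,4^{-K}]$. Also $y_n\le Z$. By (3.10) and Gronwall's inequality, $Z/A^2$ does not increase outside $S_0,\dots,S_{K-1}$.

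We claim that, for $k<K$,

$$Z<\kappa_k/20\text{ at the left endpoint of }S_k\quad\Longrightarrow\quad Z<\kappa_k/10\text{ on }S_k. \tag{3.12}$$

Consider a time in $S_k$ at which $Z\le\kappa_k/10$, and an index $n<R$ with $\psi_n>0$. Since $\beta_k\ge\kappa_k$,

$$c_nA_k=x_n+y_n\le\beta_k+\delta_k+Z\le\tfrac65\beta_k .$$

Every $j<n$ with $\psi_j>0$ satisfies $c_jA_k\ge x_j\ge\beta_k-\delta_k\ge\frac9{10}\beta_k$. By (3.9), $\sum_jm_{nj}c_j\le c_n/2$. Hence

$$\sum_jm_{nj}\psi_j\le\frac{10A_k}{9\beta_k}\sum_jm_{nj}c_j\le\frac{10}{9}\cdot\frac12\cdot\frac65=\frac23,$$

and so

$$(x_n-\beta_k)'=|\beta_k'|\Big(1-\sum_jm_{nj}\psi_j\Big)\ge\tfrac13|\beta_k'| .$$

Thus, as long as $Z\le\kappa_k/10$, equation (3.11) gives, for every $n<R$,

$$z_n'\le3\,\psi\Big(\frac{x_n-\beta_k}{\delta_k}\Big)(x_n-\beta_k)' .$$

Since $\int_{\mathbb R}\psi=1$, the integral of the right-hand side over any time interval is at most $3\delta_k=\kappa_k/20$. Starting below $\kappa_k/20$, the function $Z$ therefore cannot reach $\kappa_k/10$ on $S_k$. This proves (3.12).

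The premise of (3.12) holds for $k=K-1$, where $Z=0$. Its conclusion gives $Z/A^2<2^{-k}/10$ at the right endpoint of $S_k$, which yields the premise for $k-1$. Descending to $k=0$, we get $Z(1)<1/10$. Therefore

$$x_R(1)=c_R-y_R(1)\ge9/10,$$

and Lemma 3.2 proves (ii). □

The customary constant starting function does not avoid this failure.

**Corollary 3.4.** *For every averaging method there is a uniquely solvable scalar problem $x'=\tilde f(t,x)$, $x(0)=0$, with $\tilde f$ bounded and continuous, for which the iterates starting from $x_0=0$ do not converge to the solution.*

*Proof.* Let $f$ and the starting function $\varphi$ be given by Theorem 3.3, and put

$$\tilde f(t,x)=f(t,x+\varphi(t))-\varphi'(t).$$

The only solution is $-\varphi$, and the iterates starting from $0$ are $x_n-\varphi$. □

### 3.3. The Harmonic Iteration for Lipschitz Mappings

When $T$ is Lipschitz, no inner product is needed.

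**Theorem 3.5.** *Let $C$ be a nonempty bounded convex subset of a normed space, and let $T:C\to C$ be Lipschitz. Suppose that for each $\lambda\in(0,1)$ there are $c,r>0$ such that*

$$\|x-y-\lambda(Tx-Ty)\|\ge c\|x-y\|\qquad(x,y\in C,\ \|x-y\|\le r). \tag{3.13}$$

*Then, for every $x_0\in C$, the iteration (1.5) satisfies $\|x_{n+1}-x_n\|\to0$ and $\|x_n-Tx_n\|\to0$.*

*Proof.* Let $L$ be a Lipschitz constant of $T$, let $b=\sup_{x\in C}\|x\|$, and write $y_j=Tx_j$ and $p_k=1/(kH_N)$. Lemma 2.2 with $K=W=2$ gives $\|x_N-x_{N-1}\|=O(1/H_N)$. For $0\le\sigma<1$ put

$$\Delta(\sigma)=\limsup_{N\to\infty}\ \max_{0\le k<N^\sigma}\|x_N-x_{N-k}\| .$$

This function is nondecreasing, and $\Delta(0)=0$. Let $\lambda=\sup\{\sigma:\Delta(\sigma)=0\}$, and suppose that $\lambda<1$.

Take $c,r$ from (3.13), with $c=r=1$ if $\lambda=0$. Choose $\eta>0$ so that

$$\sigma:=\lambda+\eta<1,\qquad 4\eta L\le c,\qquad 8\eta Lb<cr .$$

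Let $K=W=\lceil N^\sigma\rceil$. The following estimates are uniform over $N-W<n\le N$ as $N\to\infty$.

For each $\sigma'\in[0,\lambda)$, we have $y_{n-k}-y_n\to0$ uniformly for $k<n^{\sigma'}$. The other indices $k\le N^\lambda$ have total weight $\lambda-\sigma'+o(1)$. It follows that

$$\sum_{1\le k\le N^\lambda}p_ky_{n-k}=\lambda y_n+o(1),$$

and this also holds for $\lambda=0$. Apply Lemma 2.2 at $n$ and at $N$, and subtract. This gives

$$\|x_n-x_N-\lambda(y_n-y_N)\|\le\sum_{N^\lambda<k\le K}p_k\|y_{n-k}-y_{N-k}\|+o(1)\le2\eta L\Delta(\sigma)+o(1).$$

For the last inequality, note that the weights sum to $\eta+o(1)$, and split the lag $N-n$ into two parts, each smaller than $(N-2K)^\sigma$.

By (3.13), for large $N$ every $n$ in the window satisfies either $\|x_n-x_N\|>r$ or

$$\|x_n-x_N\|\le\frac{2\eta L}{c}\Delta(\sigma)+o(1)<\frac r2 .$$

The second alternative holds at $n=N$, and consecutive iterates differ by less than $r/2$. Hence it holds throughout the window. Thus $\Delta(\sigma)\le\Delta(\sigma)/2$, so $\Delta(\sigma)=0$, contrary to $\sigma>\lambda$.

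Consequently $\Delta(\sigma)=0$ for all $\sigma<1$. From $x_N-y_N=\sum_kp_k(y_{N-k}-y_N)$ we obtain

$$\limsup_N\|x_N-Tx_N\|\le2b(1-\sigma).$$

Letting $\sigma\to1$ completes the proof. □

**Corollary 3.6.** *Let $C$ be a nonempty compact convex subset of a Banach space, and let $T:C\to C$ satisfy one of the following conditions:*

*(a) $T$ is Lipschitz and pseudocontractive;*

*(b) $T$ is $C^1$ on a neighborhood of $C$, and no derivative $T'(x)$, $x\in C$, has a spectral value in the real interval $(1,\infty)$.*

*Then the cluster points of (1.5) form a nonempty connected set of fixed points. In particular, (1.5) converges if the fixed point set is totally disconnected.*

*Proof.* In case (a), Kato's inequality [12] states that

$$\|x-y\|\le\|x-y+t[(I-T)x-(I-T)y]\|\qquad(t\ge0).$$

With $\lambda=t/(1+t)$, this is (3.13) for $c=1-\lambda$.

In case (b), compactness shows that $T$ is Lipschitz on $C$ and that, for fixed $\lambda$, the operators $I-\lambda T'(x)$ are uniformly bounded below. Uniform continuity of $T'$ on $C$ then gives (3.13).

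In both cases, Theorem 3.5 shows that every cluster point is fixed. A sequence in a compact set whose consecutive differences tend to zero has a connected cluster set. □

**Remark 3.7.** Theorem 3.1 complements Theorem DH. It needs no order structure or lower solution, covers systems and Müller's example, and gives a rate, although a slow one. It does not cover the higher order equations with maxima studied in [6]. Theorem 3.3 concerns nonnegative weights that are fixed in advance and independent of $t$. It does not conflict with the convergence of Euler polygons under uniqueness.

**Remark 3.8.** For Lipschitz pseudocontractions, asymptotic regularity was already available from the anchored scheme of [3]. Theorem 3.5 obtains it, on bounded sets, for a larger class and without parameters. The interval in Corollary 3.6(b) is a real obstacle: if $Tx=\mu x$ on $\mathbb R$ with $\mu>1$, then (3.7) gives $|x_n|\ge|x_0|$ for every averaging method.

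## 4. EXAMPLES

Our first example shows that (1.5) cannot be replaced by (1.4) in Theorem 3.1.

**Example 4.1.** *For any sequences $(\alpha_n),(\beta_n)$ in $[0,1]$, there are a bounded continuous one-sided Lipschitz $f$, with $d\le2$, and a starting function for which (1.4) does not converge to the solution.*

If $x_n$ converges to the solution, so does $y_n$. We may therefore work with the merged sequence. If this method is not forgetful, Step 3 of the proof of Theorem 3.3 applies to the function (3.8) with its values for $t\le\frac12$ replaced by zero. That function is Lipschitz in $x$.

Suppose now that the method is forgetful. Identify $\mathbb R^2$ with $\mathbb C$. Let $Q_r$ be the radial projection onto the disc of radius $r$, let $\chi(r)=\min\{1,(3-r)^+\}$, and put

$$g(x)=i\chi(|x|)x-3(Q_4x-Q_1x).$$

This function is bounded and Lipschitz, and it equals $ix$ on the unit disc.

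The symmetric part of the Jacobian of $i\chi(|x|)x$ vanishes outside the annulus $2\le|x|\le3$ and has norm at most $3/2$ inside it. The Jacobian of $Q_4-Q_1$ is symmetric and nonnegative almost everywhere, with eigenvalues at least $1/2$ in that annulus. Hence $g$ is dissipative. So is the bounded continuous function

$$f(t,x)=10t\,g(x/t^2),\qquad f(0,x)=0 .$$

The solution with $x(0)=0$ is zero. For $u(t)=t^{2+4i}$ and complex $c$ with $|c|\le1$,

$$T(cu)=\frac{10i}{2+4i}\,cu=(2+i)\,cu .$$

When $T$ is multiplication by $\mu$, one step of (1.4) multiplies $x_n$ by

$$1+\alpha_n(\mu-1)(1+\beta_n\mu).$$

For $\mu=2$, forgetfulness and (3.7) make the product of these factors diverge, so $\sum\alpha_n=\infty$. For $\mu=2+i$ the factor has real part at least $1+\alpha_n$.

The iterates starting from $\varepsilon u$ are therefore multiples of $u$ up to a first index $R$ at which the coefficient has modulus at least $1$. Moreover, $R\to\infty$ as $\varepsilon\to0$. Lemma 3.2 now provides the required starting function.

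Our second example shows that Theorem 3.5 reaches mappings for which the usual Mann iteration always fails.

**Example 4.2.** On the closed unit disc of $\mathbb C$, let

$$Tz=\frac{3e^{i\pi/3}z}{\sqrt{1+9|z|^2}} .$$

This is a smooth self-mapping whose only fixed point is $0$. Its Jacobian is a rotation through $\pi/3$ times a positive definite matrix with eigenvalues $s_1,s_2$, where $s_1/s_2=1+9|z|^2\in[1,10]$. The discriminant $(s_1+s_2)^2/4-4s_1s_2$ of its characteristic polynomial is negative, so there are no real eigenvalues. By Corollary 3.6(b), the harmonic iteration converges to $0$ from every starting point.

On the other hand, $\operatorname{Re}(Tz/z)>1$ for $0<|z|\le1/3$, so $T$ is not pseudocontractive. A step $z\mapsto(1-\alpha)z+\alpha Tz$ with $\alpha\in[0,1]$ never sends a nonzero point to $0$, and it never decreases $|z|$ when $|z|\le1/3$. Hence the usual Mann iteration does not converge to $0$ from any $z_0\ne0$, however its parameters are chosen.
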